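# The Exact Order of Regret under One-Sided Feedback in Online Nonparametric Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine, up to universal constants, the minimax regret against Lipschitz policies on $[0,1]^d$ when losses are Lipschitz and playing an action reveals only the losses of that action and of larger ones. Against adaptive environments, the rate is $\sqrt T$ for $d=1$, $\sqrt T\ln T$ for $d=2$, and $T^{1-1/d}$ for $d\ge3$. An explicit polynomial-time algorithm attains it. For $d\neq2$, the matching lower bounds hold even for oblivious environments and full information. For $d=2$, we show that the full information rate is $\sqrt{T\ln T}$. Thus one-sided feedback costs more than a constant factor in exactly one dimension.

**Keywords:** online learning, nonparametric, chaining, one-sided feedback, minimax regret.

## 1. Introduction

In contextual online learning, a learner repeatedly sees a context, picks an action and pays a loss. Its regret compares the total loss with that of a policy, which maps contexts to actions. When the policies form a nonparametric class, good regret bounds come from chaining: a policy is learned through successively finer corrections, and small corrections have little effect on a Lipschitz loss.

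Partial feedback interferes with this, because a small difference of losses may have to be estimated from rare observations. Cesa-Bianchi, Gaillard, Gentile and Gerchinovitz (2017) studied the question for *one-sided* feedback, a model motivated by reserve prices in auctions. Actions lie in $[0,1]$, and playing $y$ reveals the losses of all $y'\ge y$. Against Lipschitz policies on $[0,1]^d$, their algorithm HierExp4$^\star$ has regret $O(\sqrt{T\ln T})$ for $d=1$ and $O\big(T^{(d-1/3)/(d+2/3)}(\ln T)^{3/2}\big)$ for $d\ge2$. The lower bound inherited from full information is $\max\{\sqrt T,T^{1-1/d}\}$. This leaves open whether one-sided feedback has any cost for this class.

**Our contributions.** We find the minimax regret in every dimension, logarithmic factors included (Table 1).

For $d\ne2$, one-sided feedback costs only a universal constant factor. For $d=2$, it costs a factor of order exactly $\sqrt{\ln T}$ against adaptive environments. The latter statement needs three new bounds: an upper and a lower bound of order $\sqrt T\ln T$ for one-sided feedback, and a full information upper bound for nonconvex losses that is smaller than Dudley's entropy integral.

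Our algorithm takes $\tilde O(T^{1/\max\{d,2\}})$ operations per round, compared with the bound $O(T^{(1+\log_23)/(d+2/3)})$ for HierExp4$^\star$.

| Feedback | Dimension | Upper bound of Cesa-Bianchi et al. (2017) | Minimax rate |
|---|---|---|---|
| One-sided | $d=1$ | $\sqrt{T\ln T}$ | $\sqrt T$ (Theorems 1, 3) |
| One-sided | $d=2$ | $T^{5/8}(\ln T)^{3/2}$ | $\sqrt T\,\ln T$ (Theorems 4, 5) |
| One-sided | $d\ge3$ | $T^{\frac{d-1/3}{d+2/3}}(\ln T)^{3/2}$ | $T^{1-1/d}$ (Theorems 1, 3) |
| Full | $d=2$ | $\sqrt T\,\ln T$ | $\sqrt{T\ln T}$ (Theorems 1, 6) |

*Table 1: The last column is exact up to universal constants.*

The 2017 paper considers oblivious environments. All our upper bounds apply to that model, as do all lower bounds except Theorem 5. So one case is not settled here: for $d=2$, one-sided feedback and oblivious environments, we only place the rate between $\sqrt{T\ln T}$ and $\sqrt T\ln T$.

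**Setting and main definitions.** The horizon $T\ge2$ is known. In round $t$:

1. the environment chooses a context $x_t\in[0,1]^d$ and a $1$-Lipschitz loss $\ell_t:[0,1]\to[0,1]$, and shows $x_t$;
2. the learner draws an action $\hat y_t\in[0,1]$;
3. the learner observes $\ell_t$ on $[\hat y_t,1]$ (one-sided feedback) or on $[0,1]$ (full information).

In an *adaptive* environment, $(x_t,\ell_t)$ is a function of $\hat y_1,\dots,\hat y_{t-1}$. In an *oblivious* one, it is fixed in advance. Let $\mathcal F$ be the class of functions $f:[0,1]^d\to[0,1]$ that are $1$-Lipschitz for the sup norm. The regret is

$$\mathrm{Reg}_T=\sup_{f\in\mathcal F}\ \mathbb E\sum_{t=1}^T\big(\ell_t(\hat y_t)-\ell_t(f(x_t))\big).$$

For oblivious environments this is the definition of the 2017 paper. For adaptive ones it is often called pseudo-regret. We write $\mathcal R^{\rm os}_T(d)$ and $\mathcal R^{\rm full}_T(d)$ for its minimax values over learners and adaptive environments. The letters $c,C$ denote positive universal constants, which may change from line to line.

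**Organization of the paper.** Section 2 discusses earlier work and Section 3 recalls the classical lower bounds. Section 4 treats one-sided feedback and Section 5 full information. All proofs are in the appendices.

## 2. Related Work

With full information, the exponent $1-1/d$ comes from the lower bound of Hazan and Megiddo (2007) and the nonconstructive upper bound of Rakhlin et al. (2015). Cesa-Bianchi et al. (2017) attained it with a hierarchy of experts algorithms. We keep their idea of placing a learner at each pair formed by a dyadic cube and a coarse approximation of the policy. For convex losses, see also Liautaud et al. (2024). Eldowa and Gaillard (2026) study two-point feedback, and their table of known rates still gives the 2017 exponent for the one-sided model.

Our nodes pass a soft minimum to their parents, where those of HierExp4$^\star$ pass an average. This is the nested exponential weights rule of Martin et al. (2022), which derives from McFadden's nested logit model. Eldowa and Gaillard (2026) use the corresponding regularizer on trees of policies. We analyze the rule through mixability gaps (de Rooij et al., 2014). Estimates built for loss differences under censoring appear in Lugosi et al. (2017), and cumulated importance-weighted estimates in Cesa-Bianchi, Colomboni and Kasy (2025). The bonus we use for $d=1$ serves the same purpose as the penalties of HierExp4$^\star$ and the negative regret terms of Agarwal et al. (2017).

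The factor $\sqrt{\ln T}$ for planar Lipschitz functions is classical in optimal matching (Ajtai et al., 1984), where Dudley's bound is known to be loose (Talagrand, 2014). It also occurs in Lipschitz least squares (arXiv:2612.35456). Matching corresponds to linear losses. To handle arbitrary Lipschitz losses, we use the affine approximation theorem of Dorronsoro (1985). Our lower bound combines the multiscale construction of Ajtai et al. with an environment that withdraws a signal when the learner explores. An adversary of that kind was used for model selection by Marinov and Zimmert (2021).

## 3. Warmup: Lower Bounds for Any Feedback

We begin with bounds that hold under full information. They are essentially due to Hazan and Megiddo (2007) and Ajtai et al. (1984). Appendix D includes a proof.

**Theorem 1.** *For every full information learner, some oblivious environment forces $\mathrm{Reg}_T\ge\frac14\max\{\sqrt T,T^{1-1/d}\}$. If $d=2$, some oblivious environment forces $\mathrm{Reg}_T\ge c\sqrt{T\ln T}$.*

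## 4. One-Sided Feedback

Our main result follows from Theorem 1 and Theorems 3–5 below.

**Theorem 2.** *For all $d\ge1$ and $T\ge2$, we have $c\,r_d(T)\le\mathcal R_T^{\rm os}(d)\le C\,r_d(T)$, where*

$$r_d(T)=\begin{cases}\sqrt T&\text{if }d=1,\\ \sqrt T\,\ln T&\text{if }d=2,\\ T^{1-1/d}&\text{if }d\ge3.\end{cases}$$

### 4.1 Chaining with soft minima

Fix a depth $M$. For $0\le m\le M$, let $\mathcal Q_m$ be the partition of $[0,1]^d$ into dyadic cubes of side $2^{-m}$. A cube $Q$ has center $x_Q$, volume $|Q|$ and parent $Q^\uparrow$.

Each cube has a finite set of *labels*, which describe a policy approximately on that cube. The cube $[0,1]^d$ has a single label $s_0$. A *node* of level $m<M$ is a pair $v=(Q,s)$, where $Q\in\mathcal Q_{m+1}$ and $s$ is a label of $Q^\uparrow$. The node has a nonempty set $\mathcal C_v$ of *children*, which are labels of $Q$, a positive prior $\pi(v,\cdot)$ on $\mathcal C_v$, and an initial learning rate $\eta_1(v)$. Labels that cannot be reached from $s_0$ are discarded. A label of a cube $Q\in\mathcal Q_M$ is a *leaf*, and it recommends an action for each $x\in Q$.

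In round $t$, let $Q_0\supset\dots\supset Q_M$ be the cubes containing $x_t$. Their labels are called *active*. During this round we identify a label $s$ of $Q_m$, for $m<M$, with the node $(Q_{m+1},s)$. The algorithm uses bonuses $b_t(v)\ge0$, which vanish unless $d=1$.

---

**Algorithm SoftChain.** For $t=1,\dots,T$:

1. Get $x_t$. For each active node $v=(Q,s)$ and each $w\in\mathcal C_v$, set
$$q_t(v,w)\ \propto\ \pi(v,w)\exp\Big(-\eta_t(v)\sum_{t'<t:\ x_{t'}\in Q}V_{t'}(w)\Big).$$
2. Run the Markov chain $q_t$ from $s_0$ to a leaf, and play that leaf's action $\hat y_t$. Let $y_1<\dots<y_K$ be the possible actions, $P_t$ the distribution function of $\hat y_t$, and $\mu_t(v)$ the probability of visiting $v$.
3. With $\Delta_j=\ell_t(y_j)-\ell_t(y_{j+1})+y_{j+1}-y_j$, set
$$\hat\ell_t(y_i)=y_i+h_t(y_i),\qquad h_t(y_i)=\sum_{j=i}^{K-1}\frac{\Delta_j}{P_t(y_j)}\,\mathbb I\{\hat y_t\le y_j\}.\tag{1}$$
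4. Give each active leaf $w$ with action $y$ the value $V_t(w)=\hat\ell_t(y)$. Moving up through the active nodes, set
$$V_t(v)=-\frac1{\eta_t(v)}\ln\sum_{w\in\mathcal C_v}q_t(v,w)e^{-\eta_t(v)V_t(w)}-2b_t(v).\tag{2}$$
5. At active nodes, set $1/\eta_{t+1}(v)=1/\eta_t(v)+b_t(v)$. The other rates are unchanged.

---

The estimate (1) uses only observed losses. Its conditional mean is $\ell_t(y_i)+y_K-\ell_t(y_K)$, so it is unbiased up to a shift common to all actions. Since $0\le\Delta_j\le2(y_{j+1}-y_j)$, the random part $h_t$ is nonincreasing. One estimate serves all levels, and there is no forced exploration.

### 4.2 Dimensions other than two

Let $s_0=1/2$. For $m\ge1$, the labels of a cube in $\mathcal Q_m$ are the multiples of $2^{-m}$ in $[0,1]$. The children of a level-$m$ node $(Q,s)$ are the labels of $Q$ within $2^{-m}$ of $s$. There are at most five, and the prior is uniform. A leaf recommends its own value.

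The actions reachable from a level-$m$ node $v$ lie in an interval of length $\delta_m=2^{2-m}$. Let $u_v$ be the largest of them. Given parameters $\gamma_m,\theta_m\in(0,1]$, set $\eta_1(v)=\gamma_m/\delta_m$, and call $v$ *low* in round $t$ if $P_t(u_v)<\theta_m$.

- For $d\ge3$, take $M=\lfloor(\log_2T)/d\rfloor$, $\gamma_m=\theta_m=2^{-3(M-1-m)/2}$ and $b_t\equiv0$.
- For $d=1$, take $M=\lceil(\log_2T)/2\rceil$, $\gamma_m=\sqrt{2^{m+1}/T}$, $\theta_m=4^{-(m+1)}$, and
$$b_t(v)=\delta_m\min\{1,\ \eta_t(v)\delta_m/\mu_t(v)\}\ \mathbb I\{v\text{ is low}\}.$$

**Theorem 3.** *For $d\ne2$ and every adaptive environment, SoftChain with these parameters satisfies $\mathrm{Reg}_T\le C\,r_d(T)$. Each round takes $O(T^{1/\max\{d,2\}}+\ln T)$ operations.*

In the proof (Appendix B), one-sided feedback costs a factor $\ln(e/\theta_m)$ at level $m$. For $d\ge3$ the finest levels dominate the regret, and $\theta_m$ is of constant order there. For $d=1$ the coarsest levels dominate, and the bonuses allow a threshold that does not depend on $T$.

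### 4.3 Dimension two

When $d=2$, all levels contribute equally. However, a Lipschitz function is nearly affine on most squares. We therefore use affine labels, and lower the learning rate along paths that have made large corrections.

Let $M=\lceil(\log_2T)/2\rceil$ and $n=\lceil\sqrt M\rceil$. A label of $Q\in\mathcal Q_j$, for $j\ge1$, is a pair $(A,H)$. Here $H\ge1$ records past corrections, and $A$ is an affine function with

$$A(x_Q)\in[0,1]\cap\tfrac{2^{-j}}n\mathbb Z,\qquad\nabla A\in[-1,1]^2\cap\tfrac1n\mathbb Z^2.\tag{3}$$

The root label has $A\equiv1/2$ and $H=1$. Consider a node $v=(Q,(A,H))$ of level $m=j-1$. For $A'$ satisfying (3), let $k$ be the least positive integer with

$$2^j|A'(x_Q)-A(x_Q)|\le k/n\quad\text{and}\quad\|\nabla A'-\nabla A\|_\infty\le k/n,$$

and put $\beta=k/(4n)$. The children of $v$ are the pairs $(A',H+\beta^2)$ with $\beta\le1$, and their prior weights are proportional to $k^{-5}$. There is always a child, since $A(x_Q)$ is within $2^{-j}$ of $[0,1]$. There are no bonuses, and the learning rate is

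$$\eta(v)=\lambda\,4^m/H^2$$

for a parameter $\lambda>0$. A leaf $(A,H)$ recommends $A(x_t)$ clipped to $[0,1]$.

**Theorem 4.** *For $d=2$ and every adaptive environment, SoftChain with these labels and $\lambda=T^{-1/2}$ satisfies $\mathrm{Reg}_T\le C\sqrt T\ln T$. Each round takes $\tilde O(\sqrt T)$ operations.*

The factor $H^{-2}$ makes the variance terms of all $M$ levels sum to $O(\lambda)$ along every path. Dorronsoro's theorem shows that a Lipschitz comparator pays only a constant factor for these smaller rates. The proof is in Appendix C.

### 4.4 A matching lower bound in dimension two

**Theorem 5.** *For $d=2$ and every learner with one-sided feedback, some adaptive environment forces $\mathrm{Reg}_T\ge c\sqrt T\ln T$.*

The environment divides the action space into short intervals, called lanes. In each lane it draws a random slope and keeps it for a block of rounds, but removes it once the learner has observed it. The learner never profits from a slope, whereas a policy that is correlated with the slopes does. The learner can deny the policy this profit by playing low actions, but these carry a toll.

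The block lengths of a lane run through about $\ln T$ dyadic values, each contributing the same variance. This multiplies the bound of Theorem 1 by $\sqrt{\ln T}$. The proof is in Appendix E.

## 5. A Tight Bound for Full Information

Theorems 1 and 3 give $c\,r_d(T)\le\mathcal R_T^{\rm full}(d)\le C\,r_d(T)$ for $d\ne2$. For $d=2$, the entropy integral of Cesa-Bianchi et al. (2017) gives $O(\sqrt T\ln T)$. The affine labels give the exact order, as we prove in Appendix C.

**Theorem 6.** *Let $d=2$. Run SoftChain as in Section 4.3, with $\ell_t$ in place of $\hat\ell_t$ and $\lambda=\sqrt{(\ln T)/T}$. Then $\mathrm{Reg}_T\le C\sqrt{T\ln T}$ in every adaptive environment.*

Hence $\mathcal R_T^{\rm os}(d)/\mathcal R_T^{\rm full}(d)$ is of order $\sqrt{\ln T}$ for $d=2$, and is bounded by a universal constant for all other $d$.

## Appendix A. A Regret Decomposition

We write $\mathbb E_t$ for expectation over $\hat y_t$ given the past. Within a round, $s_0,\dots,s_M$ denotes a fresh run of the chain $q_t$ and $Y$ its action. The symbols $\mathbf E,\mathbf P$ refer to this fresh run, with $\hat\ell_t$ held fixed.

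The *mixability gap* $g_t(v)\ge0$ is $\sum_wq_t(v,w)V_t(w)$ minus the soft minimum in (2). Telescoping $V_t$ along the chain gives

$$\Gamma_t:=\mathbf E\,\hat\ell_t(Y)-V_t(s_0)=\sum_{v\text{ active}}\mu_t(v)\big(g_t(v)+2b_t(v)\big).\tag{4}$$

A *labelling* assigns a label $s_Q$ to every cube, so that $s_Q$ is a child of $v_Q=(Q,s_{Q^\uparrow})$ for $Q\ne[0,1]^d$.

**Lemma 7.** *Suppose that all bonuses vanish, or that all prior weights are at least $e^{-2}$. Fix a labelling, and let $y_t^*$ be the action it recommends at $x_t$. Then*

$$\mathbb E\sum_t\big(\ell_t(\hat y_t)-\ell_t(y_t^*)\big)\le\sum_{j=1}^M\sum_{Q\in\mathcal Q_j}\frac{\ln(1/\pi(v_Q,s_Q))}{\eta_1(v_Q)}+\mathbb E\sum_t\Gamma_t .$$

*Proof.* Fix $v=v_Q$ and drop it from the notation. Put

$$L_t(w)=\sum_{t'\le t:\,x_{t'}\in Q}V_{t'}(w),\qquad\Phi_\eta(L)=-\frac1\eta\ln\sum_w\pi(w)e^{-\eta L(w)}.$$

By the power mean inequality, $\Phi_\eta$ is nonincreasing in $\eta$. When $x_t\in Q$, the soft minimum in (2) equals

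$$\Phi_{\eta_t}(L_t)-\Phi_{\eta_t}(L_{t-1})\le\Phi_{\eta_{t+1}}(L_t)-\Phi_{\eta_t}(L_{t-1}).$$

These soft minima therefore sum to at most $\Phi_{\eta_{T+1}}(L_T)\le L_T(s_Q)+\ln(1/\pi(s_Q))/\eta_{T+1}$. Since $1/\eta_{T+1}=1/\eta_1+\sum_tb_t$, subtracting $2\sum_tb_t$ gives

$$\sum_{t:\,x_t\in Q}\big(V_t(s_{Q^\uparrow})-V_t(s_Q)\big)\le\frac{\ln(1/\pi(s_Q))}{\eta_1}.$$

Summed over $Q$, the left side telescopes to $\sum_t\big(V_t(s_0)-\hat\ell_t(y_t^*)\big)$. Add $\sum_t\Gamma_t$ and take expectations. The past determines $\ell_t$ and $y^*_t$, so unbiasedness up to a shift gives $\mathbb E_t[\mathbf E\hat\ell_t(Y)-\hat\ell_t(y_t^*)]=\mathbb E_t\ell_t(\hat y_t)-\ell_t(y_t^*)$. ∎

## Appendix B. Proof of Theorem 3

For a node $v$ of level $m$, let $\gamma_t(v)=\eta_t(v)\delta_m\le\gamma_m$.

**Lemma 8.** *Every active node $v$ of level $m$ satisfies*

$$\mu_t(v)\,\mathbb E_tg_t(v)\le\delta_m\min\{5\mu_t(v),\,13\gamma_t(v)\}.\tag{5}$$

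*The low nodes of level $m$ have total mass at most $\theta_m$ under $\mu_t$. The other nodes of level $m$ satisfy*

$$\sum_{v\text{ not low}}\mu_t(v)\,\mathbb E_tg_t(v)\le\gamma_m\delta_m\big(17+4\ln(1/\theta_m)\big).\tag{6}$$

*Proof.* Write $\delta=\delta_m$, $u=u_v$ and $P=P_t$. For an action $y$ reachable from $v$, let

$$Z(y)=\int_y^u\frac{\mathbb I\{\hat y_t\le z\}}{P(z)}\,dz.$$

By (1), $-\delta\le\hat\ell_t(y)-\hat\ell_t(u)\le2Z(y)$. Also $\mathbb E_tZ(y)\le\delta$, and Cauchy–Schwarz gives $\mathbb E_tZ(y)^2\le\delta\int_y^udz/P(z)$.

A soft minimum lies between the minimum and the mean. The bonuses subtracted below level $m$ total at most $2\sum_{j>m}\delta_j\le2\delta$ along any path. So for $w\in\mathcal C_v$, the quantity $X(w)=V_t(w)-\hat\ell_t(u)+3\delta$ satisfies

$$0\le X(w)\le3\delta+2\,\mathbf E[Z(Y)\mid s_{m+1}=w].$$

Shifting all values by a constant does not change the gap. Using $X\ge0$ and $e^{-a}\le1-a+a^2/2$ for $a\ge0$, we get

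$$g_t(v)\le\min\Big\{\sum_wq_t(v,w)X(w),\ \frac{\eta_t(v)}2\sum_wq_t(v,w)X(w)^2\Big\}.$$

Let $F_v$ be the distribution function of $Y$ given $s_m=v$. By Jensen's inequality and Fubini's theorem, with $0/0=0$,

$$\mathbb E_tg_t(v)\le\min\Big\{5\delta,\ 9\gamma_t(v)\delta+4\gamma_t(v)\int_{u-\delta}^u\frac{F_v(z)}{P(z)}\,dz\Big\}.\tag{7}$$

Since $\mu_t(v)F_v\le P$, this proves (5).

Visits to different nodes of level $m$ are disjoint events. A visit to a low node implies $Y\le\max_{v\text{ low}}u_v$, which has probability less than $\theta_m$.

For (6), let $z_0=\min\{z:P(z)\ge\theta_m\}$. A node that is not low has $u_v\ge z_0$. If $z\le u_v$, then a visit to $v$ implies $Y\ge z-\delta$. Hence

$$\sum_{v\text{ not low}}\mu_t(v)\int_{u_v-\delta}^{u_v}\frac{F_v(z)}{P(z)}\,dz\le\int_{z_0-\delta}^\infty\frac{P(z)-P(z-\delta)}{P(z)}\,dz\le2\delta+\int_{z_0+\delta}^\infty\ln\frac{P(z)}{P(z-\delta)}\,dz .$$

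The last integral equals $\int_{z_0}^{z_0+\delta}\ln(1/P(z))\,dz\le\delta\ln(1/\theta_m)$. Together with (7), this gives (6). ∎

**Proof of Theorem 3.** Fix $f\in\mathcal F$. For $Q\in\mathcal Q_m$, choose a label $s_Q$ within $2^{-m-1}$ of $f(x_Q)$. If $Q'\in\mathcal Q_{m+1}$ lies in $Q$, then

$$|s_{Q'}-s_Q|\le2^{-m-2}+2^{-m-2}+2^{-m-1}=2^{-m}.$$

So this is a labelling, and $|y_t^*-f(x_t)|\le2^{-M}$. The approximation costs $T2^{-M}\le2r_d(T)$. In Lemma 7, the nodes of level $m$ contribute at most $2^{(m+1)d}\cdot2\delta_m/\gamma_m$ to the first sum.

*Case $d\ge3$.* Put $k=M-1-m$. Then $2^{(m+1)d}\le T2^{-3k}=T\gamma_m^2$. By (5), the low nodes of level $m$ contribute at most $5\delta_m\gamma_m$ to $\mathbb E_t\Gamma_t$. With (6), the total contribution of level $m$ is at most

$$T\gamma_m\delta_m\big(24+4\ln(1/\gamma_m)\big)=8T2^{-M}\,2^{-k/2}(24+6k\ln2).$$

The sum over $k\ge0$ is at most $CT2^{-M}\le2CT^{1-1/d}$.

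*Case $d=1$.* The first sum of Lemma 7 and the nodes that are not low contribute at most $C(m+1)\delta_m\sqrt{2^{m+1}T}$ at level $m$.

By (5), a low node $v=(Q,s)$ contributes at most $15\mu_t(v)b_t(v)$ to $\mathbb E_t\Gamma_t$. In every round in which $v$ is active,

$$\mu_t(v)b_t(v)\le\min\{\theta_mb_t(v),\ \delta_m\gamma_t(v)\}.$$

The sequence $1/\gamma_t(v)$ starts at a value of at least $1$ and has increments $b_t(v)/\delta_m\le1$. So for any $r>0$, the bonuses in rounds with $1/\gamma_t(v)\le r$ total at most $\delta_mr$. Let $T_Q$ be the number of rounds with $x_t\in Q$. On every trajectory,

$$\sum_{t:\,x_t\in Q}\mu_t(v)b_t(v)\le\delta_m\inf_{r>0}\big(\theta_mr+T_Q/r\big)=2\delta_m\sqrt{\theta_mT_Q}.$$

Each $Q\in\mathcal Q_{m+1}$ carries at most $2^{m+1}=\theta_m^{-1/2}$ nodes, and $\sum_Q\sqrt{T_Q}\le\sqrt{2^{m+1}T}$. Thus the low nodes of level $m$ contribute at most $30\delta_m\sqrt{2^{m+1}T}$. Altogether,

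$$\mathrm{Reg}_T\le\sqrt T+C\sqrt T\sum_{m\ge0}(m+1)2^{-m/2}=O(\sqrt T).$$

In both cases, locating $x_t$ takes $O(dM)=O(\ln T)$ operations. The rest of a round consists of a constant number of passes over $O(2^M)$ active nodes and actions. ∎

## Appendix C. Proofs of Theorems 4 and 6

### C.1 The cost of a Lipschitz policy

For $f\in\mathcal F$ and a dyadic square $Q$ of side $2^{-j}$, let $\bar A_Q$ be the $L^2(Q)$ projection of $f$ onto affine functions. Set

$$\Omega(Q)^2=\frac{4^j}{|Q|}\int_Q(f-\bar A_Q)^2 .$$

We use the following form of Dorronsoro's theorem (Dorronsoro, 1985; see Orponen, 2018, Theorem 1.1, applied to a Lipschitz extension of $f$). For every $f\in\mathcal F$ and every dyadic square $R\subseteq[0,1]^2$,

$$\sum_{Q\subseteq R\text{ dyadic}}\Omega(Q)^2|Q|\le C|R|.\tag{8}$$

**Lemma 9.** *Every $f\in\mathcal F$ has a labelling for which $|y_t^*-f(x_t)|\le3\cdot2^{-M}$ and the first sum in Lemma 7 is at most $CM/\lambda$.*

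*Proof.* The value $\bar A_Q(x_Q)$ is the mean of $f$ on $Q$. By integration by parts, $\partial_i\bar A_Q$ is a weighted average of $\partial_if$, so it lies in $[-1,1]$. For $Q\in\mathcal Q_j$ with $j\ge1$, round these three coefficients down to the grids (3), and call the result $A_Q$. Then $|A_Q-f|\le3\cdot2^{-j}$ on $Q$.

Let $k_Q,\beta_Q$ correspond to the step from $A_{Q^\uparrow}$ to $A_Q$. We check that $\beta_Q\le1$, which is immediate for $j=1$. For $j\ge2$, the gradients differ by at most $2$ in each coordinate. The values at $x_Q$ differ by at most $4\cdot2^{-j}$: the two means differ by at most $2^{-j}$, rounding adds at most $2\cdot2^{-j}$, and moving from $x_{Q^\uparrow}$ to $x_Q$ adds at most $2^{-j}$. So the functions $A_Q$ define a labelling $(A_Q,H_Q)$.

For $j\ge2$, the function $\bar A_Q-\bar A_{Q^\uparrow}$ is the $L^2(Q)$ projection of $f-\bar A_{Q^\uparrow}$. Its root mean square on $Q$ is therefore at most $4\cdot2^{-j}\Omega(Q^\uparrow)$. All norms on affine functions of the unit square are equivalent, so rescaling gives $k_Q\le C(1+n\Omega(Q^\uparrow))$. Hence $\beta_Q^2\le C(1/M+\Omega(Q^\uparrow)^2)$.

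From now on, sums run over squares of levels $1,\dots,M$. By (8) and $\beta_Q\le1$, there is a universal $C_0$ such that

$$\sum_{Q\subseteq R}\beta_Q^2|Q|\le C_0|R|\quad\text{for every dyadic square }R.$$

Let $\Sigma(x)=\sum_{Q\ni x}\beta_Q^2$. Expand $\Sigma^p$, order the $p$ squares by inclusion, and sum over the smallest one first. This gives $\int\Sigma^p\le p!\,C_0^p$ for every positive integer $p$.

A node has at most $(2k+1)^3\le27k^3$ children with a given $k$. The normalizing constant of its prior is thus at most $27\sum_kk^{-2}<45$, and $\ln(1/\pi)\le\ln45+5\ln k\le4k^2$. Since $H_{Q^\uparrow}\le1+\Sigma$ on $Q$, the first sum in Lemma 7 is at most

$$\sum_{j=1}^M\sum_{Q\in\mathcal Q_j}\frac{4k_Q^2H_{Q^\uparrow}^2}{\lambda4^{j-1}}=\frac{256n^2}\lambda\sum_Q\beta_Q^2H_{Q^\uparrow}^2|Q|\le\frac{256n^2}\lambda\int\Sigma(1+\Sigma)^2\le\frac{CM}\lambda.\qquad∎$$

### C.2 The gap of one round

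Fix a round. Along a path $s_m=(A_m,H_m)$, write $\eta_m=\lambda4^m/H_m^2$ and $\beta_j^2=H_j-H_{j-1}$, and let $a_m$ be $A_m(x_t)$ clipped to $[0,1]$. Thus $Y=a_M$. In this subsection the subscript of $\eta$ denotes the level.

**Lemma 10.** *Along every path, $\eta_m$ is nondecreasing, $|Y-a_m|\le8\cdot2^{-m}$, and $\sum_{m<M}\eta_m(Y-a_m)^2\le704\lambda$.*

*Proof.* The first claim follows from $H_{m+1}\le H_m+1\le2H_m$. The definition of $k$ gives $|a_j-a_{j-1}|\le8\beta_j2^{-j}$, which implies the second. By Jensen's inequality, it also implies

$$4^m(Y-a_m)^2\le64\sum_{j>m}2^{m-j}\beta_j^2.$$

Since $H_j\le(1+j-m)H_m$ for $j>m$,

$$\sum_m\eta_m(Y-a_m)^2\le64\lambda\sum_j\frac{H_j-H_{j-1}}{H_j^2}\sum_{i\ge1}\frac{(1+i)^2}{2^i}.$$

The sum over $j$ is at most $\int_1^\infty H^{-2}dH=1$, and the sum over $i$ equals $11$. ∎

For a function $\phi$ on $\{y_1,\dots,y_K\}$, let $V^\phi$ be the result of recursion (2) when the leaves receive $\phi$ in place of $\hat\ell_t$. Put $\Gamma(\phi)=\mathbf E\phi(Y)-V^\phi(s_0)$, so that $\Gamma_t=\Gamma(\hat\ell_t)$. Soft minima are concave and nondecreasing, so $\Gamma$ is convex.

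**Lemma 11.** *Let $\varepsilon=1046\lambda$.*

*(a) If $\phi$ is $L$-Lipschitz, then $\Gamma(\phi)\le L^2\varepsilon/2$.*

*(b) $\Gamma_t\le\min\{3,\ 197\varepsilon/P_t(\hat y_t)\}$.*

*Proof.* **Step 1: a formula for the gap.** For $\tau\in[0,1]$, consider the tilted chain with transition probabilities

$$q^\tau(v,w)=q_t(v,w)\exp\big(-\eta(v)(V^{\tau\phi}(w)-V^{\tau\phi}(v))\big).$$

Write $\mathbf E_\tau$ for its expectation and $\bar\phi_m=\mathbf E_\tau[\phi(Y)\mid s_m]$. Induction from the leaves gives $\frac{d}{d\tau}V^{\tau\phi}(s_m)=\bar\phi_m$. With $\eta_{-1}=0$, the logarithmic derivative of the probability of a path is therefore

$$-\sum_{m<M}\eta_m(\bar\phi_{m+1}-\bar\phi_m)=-\sum_{m<M}(\eta_m-\eta_{m-1})\big(\phi(Y)-\bar\phi_m\big).$$

The weight $\eta_m-\eta_{m-1}$ is nonnegative and determined by $s_0,\dots,s_m$. By the Markov property, every function $\chi$ satisfies

$$\frac d{d\tau}\mathbf E_\tau\chi(Y)=-\mathbf E_\tau\sum_{m<M}(\eta_m-\eta_{m-1})\,\mathrm{Cov}_\tau\big(\phi(Y),\chi(Y)\mid s_m\big).\tag{9}$$

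Define the seminorm

$$\|\chi\|_\tau^2=\mathbf E_\tau\sum_{m<M}(\eta_m-\eta_{m-1})\,\mathrm{Var}_\tau(\chi(Y)\mid s_m).$$

Taylor's formula and (9) give

$$\Gamma(\phi)=\int_0^1(1-\tau)\|\phi\|_\tau^2\,d\tau.\tag{10}$$

A variance is half the mean squared difference of two independent copies. Hence $\|\chi\|_\tau\le\|\chi'\|_\tau$ whenever $|\chi(y)-\chi(y')|\le|\chi'(y)-\chi'(y')|$ for all $y,y'$. By Lemma 10, the identity function satisfies $\|\mathrm{id}\|_\tau^2\le\mathbf E_\tau\sum_m\eta_m(Y-a_m)^2\le\varepsilon$. This proves (a).

**Step 2: localization.** For $\chi_z(y)=\min\{y,z\}$, we claim that

$$\|\chi_z\|_\tau^2\le\varepsilon\,\mathbf P_\tau(Y<z).\tag{11}$$

If all actions reachable from $s_m$ are less than $z$, bound the conditional variance of $\chi_z(Y)$ by its second moment about $a_m$. Otherwise, every reachable action is at least $z-16\cdot2^{-m}$, and we use the second moment about $z$. In both cases,

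$$\mathrm{Var}_\tau(\chi_z(Y)\mid s_m)\le\mathbf E_\tau\Big[\mathbb I\{Y<z\}\Big((Y-a_m)^2+(z-Y)^2\,\mathbb I\{z-Y\le16\cdot2^{-m}\}\Big)\,\Big|\,s_m\Big].$$

For every $r>0$, we have $\sum_m\lambda4^mr^2\,\mathbb I\{r\le16\cdot2^{-m}\}\le342\lambda$. Together with Lemma 10, this proves (11).

**Step 3: the estimate.** Take $\phi=2h_t$ and $p=P_t(\hat y_t)$. Both $\phi$ and $y\mapsto\mathbb I\{y<z\}$ are nonincreasing, so their covariances are nonnegative. By (9),

$$\mathbf P_\tau(Y<z)\le\mathbf P(Y<z).\tag{12}$$

For each integer $r\ge0$, let $z_r$ be the largest $y_i$ with $\mathbf P(Y<y_i)\le2^{-r}$. Consider the nondecreasing function

$$\bar h=\sum_{r\ge0:\ 2^{-r}\ge p}2^{r+2}\chi_{z_r}.$$

Suppose that $j<K$ and $y_j\ge\hat y_t$, and choose $r$ with $2^{-r-1}<P_t(y_j)\le2^{-r}$. This $r$ occurs in the sum, and $z_r\ge y_{j+1}$. Hence

$$\bar h(y_{j+1})-\bar h(y_j)\ge2^{r+2}(y_{j+1}-y_j)\ge\Delta_j/P_t(y_j)=h_t(y_j)-h_t(y_{j+1}).$$

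The other increments of $h_t$ vanish. By (11) and (12),

$$\|h_t\|_\tau\le\|\bar h\|_\tau\le\sum_{r\ge0:\ 2^{-r}\ge p}2^{r+2}\sqrt{\varepsilon2^{-r}}\le14\sqrt{\varepsilon/p}.$$

So (10) gives $\Gamma(2h_t)\le392\varepsilon/p$. By convexity and (a),

$$\Gamma_t\le\tfrac12\Gamma(2\,\mathrm{id})+\tfrac12\Gamma(2h_t)\le197\varepsilon/p.$$

Finally, $\hat\ell_t\ge0$ implies $\Gamma_t\le\mathbf E\hat\ell_t(Y)\le1+\sum_j\Delta_j\le3$. ∎

**Proof of Theorem 4.** Given the past, the event $P_t(\hat y_t)\le u$ has probability at most $u$. So Lemma 11(b) gives

$$\mathbb E_t\Gamma_t\le\int_0^1\min\{3,197\varepsilon/u\}\,du\le3/T+197\varepsilon\ln T.$$

By Lemmas 7 and 9,

$$\mathrm{Reg}_T\le3T2^{-M}+CM/\lambda+3+C\lambda T\ln T=O(\sqrt T\ln T).$$

The values of $H$ are multiples of $(4n)^{-2}$ in $[1,M+1]$. A square of level $j$ thus has $O(2^jn^5M)$ labels, and a node has $O(n^3)$ children. Sorting the actions and passing over the active nodes takes $\tilde O(2^M)$ operations. ∎

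**Proof of Theorem 6.** Lemma 7 also holds with $\ell_t$ in place of $\hat\ell_t$. By Lemmas 9 and 11(a),

$$\mathrm{Reg}_T\le3T2^{-M}+CM/\lambda+523\lambda T=O(\sqrt{T\ln T}).\qquad∎$$

## Appendix D. A Random Lipschitz Function and the Proof of Theorem 1

We need a version of the construction of Ajtai et al. (1984) that tolerates interference by the learner.

Let $D_0$ be the triangle with vertices $(0,0),(1,0),(0,1)$. Repeatedly cutting each triangle into nine congruent ones, by lines parallel to its sides, gives partitions $\mathcal D_m$ of $D_0$ into $9^m$ triangles.

For $D\in\mathcal D_m$, the only vertex of $\mathcal D_{m+1}$ interior to $D$ is its centroid. Let $\varphi_D$ be the continuous function that is affine on each triangle of $\mathcal D_{m+1}$, equals $3^{-m}/6$ at this centroid, and vanishes at all other vertices and outside $D$. Then $\|\nabla\varphi_D\|_1\le1$, $\int_D\nabla\varphi_D=0$, and the mean of $\varphi_D$ on $D$ is $3^{-m}/27$.

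Fix an integer $L\ge1$. The *sites* are the $S=81^L$ centroids of the triangles of $\mathcal D_{2L}$. Sums over $D$ run over the levels $m=L,\dots,2L-1$. Put $N_D^2=\sum_{x\text{ site}}\varphi_D(x)^2$, which depends only on the level of $D$. The mean of $\varphi_D$ over the $S9^{-m}$ sites in $D$ equals its mean on $D$, so $N_D\ge\sqrt S\,9^{-m}/27$.

For $\nu>0$ and $\alpha=1/(96\sqrt L)$, define

$$G=\alpha\sqrt\nu\sum_DN_D\ge\frac{\sqrt{L\nu S}}{2592},\qquad\kappa(x)=\frac\alpha{\sqrt\nu}\sum_D\frac{\varphi_D(x)^2}{N_D}\le\frac1{96}\sqrt{\frac L{\nu S}}.\tag{13}$$

**Lemma 12.** *Let $\sigma_1,\sigma_2,\dots$ be finitely many independent uniform signs. Attach to $\sigma_i$ a site $\xi_i$ and a weight $B_i>0$, with $\sum_{i:\xi_i=x}B_i^2=\nu$ at every site $x$. Then $\sum_i\kappa(\xi_i)B_i^2=G$.*

*Moreover, there is a $1$-Lipschitz function $\psi$ on $[0,1]^2$, determined by the signs, with $|\psi|\le3^{-L}/8$ and the following property. If each $n_i\in[0,B_i]$ is a function of $\sigma_1,\dots,\sigma_{i-1}$ and of a random element independent of the signs, then*

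$$\mathbb E\sum_i\sigma_in_i\psi(\xi_i)\ge\frac34G-\sum_i\kappa(\xi_i)B_i\,\mathbb E[B_i-n_i].$$

*Proof.* The identity follows from the definitions. Put

$$a_D=\frac\alpha{\sqrt\nu\,N_D}\sum_i\sigma_iB_i\varphi_D(\xi_i),\qquad X_D=\sum_i\sigma_in_i\varphi_D(\xi_i).$$

Then $\mathbb Ea_D^2=\alpha^2$ and $\mathbb Ea_D^4\le3\alpha^4$. Orthogonality of martingale differences gives

$$\mathbb EX_D^2\le\nu N_D^2,\qquad\mathbb E\sum_Da_DX_D=\sum_i\kappa(\xi_i)B_i\,\mathbb En_i.\tag{14}$$

Let $\psi_m$ be the sum of $a_D\varphi_D$ over the levels $L,\dots,m-1$. It is affine on each triangle of $\mathcal D_m$. Say that $D\in\mathcal D_m$ *passes* if $|a_D|\le1/2$ and $\|\nabla\psi_m\|_1\le1/2$ on $D$. Call $D$ *good* if it passes and so do all its ancestors of level at least $L$. Define

$$\psi=\sum_{D\text{ good}}a_D\varphi_D.$$

Then $|\psi|\le\frac12\sum_{m\ge L}3^{-m}/6=3^{-L}/8$. At almost every point, either $\nabla\psi=0$ or $\nabla\psi=\nabla\psi_m+a_D\nabla\varphi_D$, where $D\in\mathcal D_m$ is the smallest good triangle containing the point. So $\|\nabla\psi\|_1\le1$, and $\psi$ is $1$-Lipschitz for the sup norm.

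Let $x$ be uniform on $D_0$. For fixed signs, $(\nabla\psi_m(x))_m$ is a martingale. Averaging also over the signs, $\mathbb E\|\nabla\psi_{2L}(x)\|_2^2\le L\alpha^2$. By Doob's inequality, the probability that some $\|\nabla\psi_m(x)\|_1$ exceeds $1/2$ is at most $8L\alpha^2$. By Chebyshev's inequality, the probability that $|a_D|>1/2$ for some $D\ni x$ is at most $4L\alpha^2$.

Thus, at each level, the probabilities $p_D=\mathbb P(D\text{ is not good})$ have average at most $12L\alpha^2=1/768$. The inequalities of Hölder and Jensen give

$$\mathbb E\sum_{D\text{ not good}}|a_DX_D|\le\alpha\sqrt\nu\sum_D(3p_D)^{1/4}N_D\le G/4.$$

Since $\sum_i\sigma_in_i\psi(\xi_i)=\sum_{D\text{ good}}a_DX_D$, the claim follows from (14). ∎

In the lower bounds, all signs are drawn before the game, and the comparator depends only on them. A lower bound on the average regret then holds for some fixed choice of signs. Unused rounds have the constant loss $1/2$.

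**Proof of Theorem 1.** Take $\ell_t(y)=\frac12-\sigma_t(y-\frac12)$, so that every learner has expected loss $T/2$. The better of the constant policies $0$ and $1$ gains $\frac12\mathbb E|\sum_t\sigma_t|\ge\sqrt{T/8}$ over this.

Next, let $k=\lceil T^{1/d}\rceil$ and use $T$ distinct contexts from a grid of spacing $1/k$. The values $f(x_t)=\frac12+\sigma_t/(2k)$ extend to a policy in $\mathcal F$, which gains $T/(2k)\ge T^{1-1/d}/4$.

For $d=2$ and $T\ge81$, let $L=\lfloor\log_{81}T\rfloor$ and show each site once. By Lemma 12 with $\nu=B_i=n_i=1$, the policy $\frac12+\psi$ gains at least $3G/4\ge c\sqrt{T\ln T}$. The first bound covers $T<81$. ∎

## Appendix E. Proof of Theorem 5

Let $L$ be the largest integer with $6\cdot324^L\le T$. By Theorem 1, we may assume $L\ge3$. Fix a learner whose regret is at most $R$ in every adaptive environment.

**Lanes and blocks.** Let $J=2^{L+2}$ and $\omega=1/(5J)$. For $z=1,\dots,J$, *lane* $z$ is the interval $I_z=[\bar y_z-2\omega,\bar y_z+2\omega]$, where $\bar y_z=(5z-3)\omega$. Each lane is followed by a gap of length $\omega$, and the last gap ends at $1$.

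Let $W=2^{L+1}-1$. For integers $u$, define the nonincreasing function

$$B(u)=\begin{cases}2^L&\text{if }u\le0,\\2^{L-j}&\text{if }2^j\le u<2^{j+1},\ 0\le j\le L,\\0&\text{if }u>W.\end{cases}$$

It satisfies

$$\sum_{u=1}^WB(u)=(L+1)2^L,\qquad\sum_{u\ge u_0}B(u)^2\le2^{L+1}B(u_0)\quad(u_0\ge1).\tag{15}$$

There are $J+W-1$ phases. In each phase the sites are shown in a fixed order, each for a visit of $2^L$ consecutive rounds. This takes at most $6\cdot324^L\le T$ rounds.

In phase $p$, lane $z$ has *countdown* $u=z+W-p$, and it is *live* if $1\le u\le W$. For a live lane, each visit is cut into consecutive *blocks* of $B(u)$ rounds. Every block of every lane receives an independent uniform sign.

Each lane has each countdown in $\{1,\dots,W\}$ exactly once. By (15), its squared block lengths at any site sum to

$$\nu=(L+1)4^L.$$

We use $G$ and $\kappa$ from (13) with this $\nu$. Then $G\ge L\,18^L/2592\ge c\sqrt T\ln T$ and $\kappa\le18^{-L}/96$.

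**Losses.** Round $t$ *exposes* lane $z$ if $\hat y_t\le\max I_z$. If lane $z$ is live and no earlier round of its current block has exposed it, let $\epsilon_{t,z}$ be the sign of that block. Otherwise let $\epsilon_{t,z}=0$.

Let $\zeta$ be the odd function with $\zeta(r)=\max\{0,\min\{r,2\omega-r\}\}$ for $r\ge0$. Let $\mathrm{toll}_t$ be the continuous function that equals $\frac12\kappa(x_t)B(u)$ on each lane with countdown $u$, is affine on the gaps, and vanishes at $1$. It is nonincreasing, with values in $[0,9^{-L}/192]\subseteq[0,\omega]$. Define

$$\ell_t(y)=\frac12+\mathrm{toll}_t(y)-\sum_{z=1}^J\epsilon_{t,z}\,\zeta(y-\bar y_z).$$

This loss is $1$-Lipschitz and takes values in $[0,1]$. Given the signs, it is determined by the past actions.

**The learner's loss.** Fix the learner's random seed. A round that does not expose lane $z$ gives feedback that does not depend on $\epsilon_{t,z}$. So flipping the sign of one block changes no action up to and including the first round of that block that exposes its lane. If there is no such round, it changes no action at all.

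It follows that $\epsilon_{t,z}\zeta(\hat y_t-\bar y_z)$ has mean zero, and

$$\mathbb E\,\ell_t(\hat y_t)=\tfrac12+\mathbb E\,\mathrm{toll}_t(\hat y_t)\ge\tfrac12.\tag{16}$$

The constant policy $1$ has loss $1/2$ in every round. Therefore

$$\mathbb E\sum_t\mathrm{toll}_t(\hat y_t)\le R.\tag{17}$$

**Some lane is rarely exposed.** Number the blocks of lane $z$ chronologically. Let block $i$ have sign $\sigma_i$, site $\xi_i$ and length $B_i$, and let $n_i$ count its rounds with $\epsilon_{t,z}\ne0$. By the flipping argument, $n_i$ is a function of the seed, the signs of the other lanes, and $\sigma_1,\dots,\sigma_{i-1}$. Put

$$\Lambda_z=\sum_i\kappa(\xi_i)B_i\,\mathbb E[B_i-n_i].$$

If $n_i<B_i$, charge $\kappa(\xi_i)B_i^2$ to the first round of the block that exposes its lane. Consider a round $t$ that exposes a live lane, and let $u_0$ be the countdown of the lowest such lane. At most one block per exposed live lane is charged to this round. By (15) and the monotonicity of the toll, the total charge is at most

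$$\kappa(x_t)\sum_{u\ge u_0}B(u)^2\le2^{L+1}\kappa(x_t)B(u_0)\le J\,\mathrm{toll}_t(\hat y_t).$$

By (17), $\sum_z\Lambda_z\le JR$. Fix a lane $z$ with $\Lambda_z\le R$. This choice is deterministic.

**A policy in that lane.** Consider a second environment, which agrees with the first up to the last round $t_z$ in which lane $z$ is live, and has constant losses afterwards. The two games have the same law up to round $t_z$.

Apply Lemma 12 to the blocks of lane $z$, and let $f=\bar y_z+\psi$. Since $L\ge3$, we have $|\psi|\le3^{-L}/8\le\omega$. Thus $f\in\mathcal F$, and for $t\le t_z$,

$$\ell_t(f(x_t))=\tfrac12+\mathrm{toll}_t(\bar y_z)-\epsilon_{t,z}\psi(x_t).$$

The toll of lane $z$ is zero before the lane becomes live. While it is live, its tolls sum to $\frac12\sum_i\kappa(\xi_i)B_i^2=G/2$. By (16) and Lemma 12,

$$R\ \ge\ \mathbb E\sum_{t\le t_z}\big(\ell_t(\hat y_t)-\ell_t(f(x_t))\big)\ \ge\ \frac34G-\Lambda_z-\frac G2\ \ge\ \frac G4-R.$$

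Hence $R\ge G/8\ge c\sqrt T\ln T$. ∎
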